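\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,latexsym}
\usepackage{enumerate}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}

\begin{document}
\baselineskip=17pt

\title[Solvability sets in risk-sensitive control]{Risk-sensitive control of continuous time Markov chains: for which risk parameters is the HJB equation solvable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the HJB equation for the risk-sensitive average cost of a controlled continuous time Markov chain on a countable state space. The rates and the cost are bounded, every stationary control gives an irreducible chain, and the mean hitting times of one state are uniformly bounded. We consider four nested sets of positive risk parameters: those for which there is a bounded solution, those for which the logarithm of the finite horizon value stays within a constant of its linear growth, those for which the hitting time formula gives a solution, and those for which there is any positive solution with the optimal eigenvalue. These sets are respectively open, $F_\sigma$, $G_\delta$ and analytic, and they contain $(0,1]$ if the cost and the mean hitting times lie in $[0,1]$. Our main result is that there is no other restriction: every such quadruple occurs, already for a chain without control. Thus in general there is no critical risk parameter, and the last set need not be Borel. If the cost tends to its upper bound at infinity, then the first set is an interval.
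\end{abstract}

\maketitle

\section{\textbf{Introduction and Preliminaries}}

A risk-sensitive controller values a random cost $Y$ at $\theta^{-1}\log\E e^{\theta Y}$, where $\theta>0$ measures her aversion to risk. For the long run average cost, dynamic programming leads to a nonlinear eigenvalue problem, the Hamilton Jacobi Bellman (HJB) equation. When $\theta$ is small this is a perturbation of the risk neutral equation. As $\theta$ grows, more weight falls on rare and long excursions through expensive states, and on an infinite state space the equation may lose its solution. One would therefore expect a critical value of $\theta$, with a solution below it and none above it. We show that this picture is wrong, and we determine exactly what can happen in its place.

On a finite irreducible state space the equation is solvable for every $\theta$; see \cite{Howard}, and \cite{Wei} for continuous time. On infinite state spaces, Doeblin or mixing conditions give a bounded solution for small $\theta$ \cite{CF}, \cite{DS}. For discrete time chains without control, Pitera and Stettner \cite{PS} found the sharp smallness condition under mixing, and studied the kernels for which every bounded cost admits a bounded solution. Cavazos-Cadena \cite{CC} proved, in discrete time, that irreducibility and the simultaneous Doeblin condition give an optimal stationary control for every $\theta$, although the optimality equation may hold only as an inequality. Solvability under near-monotonicity or stronger stability conditions is treated in \cite{Balaji}, \cite{BM}, \cite{BP}; see \cite{BB} for a survey.

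For continuous time chains, Ghosh and Saha \cite{GS} assume uniformly bounded mean hitting times and a Lyapunov condition, and they take $\theta$ small. They work with a hitting time formula for the eigenfunction. In their Remark 5.3 they point out that a solution of the HJB equation which is bounded and bounded away from zero would lead to verification and to algorithms on a countable state space, and they leave its existence open. The works above give conditions for such a solution to exist, or examples in which it does not. We ask a different question: \emph{for a fixed model, which sets can occur as the set of all $\theta$ for which the equation is solvable?}

The closest results known to us come from the thermodynamic formalism of countable Markov shifts, which uses the recurrence classification of Vere-Jones \cite{VJ}. Sarig \cite{Sarig1}, \cite{Sarig2} related phase transitions to changes of recurrence type and constructed a set of critical parameters of positive measure. Further examples of transient behaviour are in \cite{IT}, the stability of the spectral gap is studied in \cite{CS}, and the possible pressure functions on full shifts are studied in \cite{KQ}. We are not aware of a characterisation of the sets below in either literature.

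We use the model of \cite{GS}. The state space is $S=\{0,1,2,\dots\}$, and the control set at $i$ is a compact metric space $U_i$. Under the action $u\in U_i$ the chain jumps from $i$ to $j\ne i$ at rate $\lambda_{ij}(u)\ge 0$, and cost accrues at rate $c(i,u)$. Put $\lambda_{ii}(u)=-\sum_{j\neq i}\lambda_{ij}(u)$. A Markov control is a measurable map $(t,i)\mapsto\bu(t,i)\in U_i$, and $\mathcal U$ is the set of these maps. The stationary controls form the compact space $\mathcal U_s=\prod_iU_i$. We write $\E_i^{\bu}$ for the expectation under $\bu$ with $X_0=i$, and we abbreviate $c(X_s,\bu(s,X_s))$ to $c_s$. For $C\subset S$ let $\tau_C=\inf\{t\ge0:X_t\in C\}$, and let $\tau_0=\tau_{\{0\}}$. By a \emph{model} we mean data satisfying the following assumptions.

\noindent\textbf{(A1)} The functions $\lambda_{ij}$ and $c(i,\cdot)$ are continuous, and $0\le c\le1$.

\noindent\textbf{(A2)} There is $M<\infty$ with $-\lambda_{ii}(u)\le M$ for all $i$ and $u$.

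\noindent\textbf{(A3)} For each $i$ the series defining $\lambda_{ii}$ converges uniformly on $U_i$.

\noindent\textbf{(A4)} The chain is irreducible under each $\bu\in\mathcal U_s$.

\noindent\textbf{(A5)} $\E_i^{\bu}\tau_0\le1$ for all $i\in S$ and $\bu\in\mathcal U_s$.

\noindent The two bounds by $1$ are normalisations. If the cost is bounded by $\|c\|$ and the mean hitting times by $K$, then rescaling time and cost replaces $\theta$ by $\theta\|c\|K$. A model has \emph{no control} if every $U_i$ is a single point, and in that case we drop $\bu$ from the notation.

For $\theta>0$ define the average cost and the optimal average cost by
\begin{equation}\label{rho}
\rho^{\bu}(\theta)=\limsup_{T\to\infty}\frac1T\log\E_0^{\bu}\exp\Bigl(\theta\int_0^Tc_s\,ds\Bigr),\qquad \rho(\theta)=\inf_{\bu\in\mathcal U_s}\rho^{\bu}(\theta).
\end{equation}
The function $\rho$ is nondecreasing and $1$-Lipschitz, and $0\le\rho(\theta)\le\theta$. The HJB equation is
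\begin{equation}\label{hjb}
\min_{u\in U_i}\Bigl[\theta c(i,u)h(i)+\sum_j\lambda_{ij}(u)h(j)\Bigr]=\rho(\theta)h(i),\qquad i\in S.
\end{equation}
The eigenvalue is always the optimal one. The bracket may be infinite for some $u$, but it is lower semicontinuous, so the minimum is attained. We attach four subsets of $(0,\infty)$ to a model.

\noindent\textbf{Bounded Solutions:} $\theta\in\Theta_b$ if \eqref{hjb} has a solution with $0<\inf h\le\sup h<\infty$. These are the solutions asked for in \cite{GS}.

\noindent\textbf{Finite Horizon Asymptotics:} $\theta\in\Theta_f$ if $\log V_T(\theta)-T\rho(\theta)$ is bounded for $T\ge 0$, where
$$V_T(\theta)=\inf_{\bu\in\mathcal U}\E_0^{\bu}\exp\Bigl(\theta\int_0^Tc_s\,ds\Bigr)$$
is the value of the finite horizon problem without terminal cost.

\noindent\textbf{Hitting Time Solutions:} $\theta\in\Theta_h$ if \eqref{hjb} is solved by
\begin{equation}\label{hit}
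h_\theta(i)=\inf_{\bu\in\mathcal U_s}\E_i^{\bu}\exp\Bigl(\int_0^{\tau_0}(\theta c_s-\rho(\theta))\,ds\Bigr).
\end{equation}

\noindent\textbf{Positive Solutions:} $\theta\in\Theta_p$ if \eqref{hjb} has a solution $h:S\to(0,\infty)$.

Recall that a set of reals is analytic if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Projections of Borel subsets of Polish product spaces are analytic, and some analytic sets are not Borel \cite[Section 14]{Kechris}. Our main result, Theorem \ref{main}, says that under \textbf{(A1)}--\textbf{(A5)} the quadruples $(\Theta_b,\Theta_f,\Theta_h,\Theta_p)$ that occur are precisely those for which
$$(0,1]\subset\Theta_b\subset\Theta_f\subset\Theta_h\subset\Theta_p$$
and the four sets are respectively open, $F_\sigma$, $G_\delta$ and analytic. For example, for $\theta\ge2$ the equation can be solvable exactly at the irrational numbers, or exactly at the rational numbers.

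The paper is arranged as follows. Section 2 shows that the conditions just listed are necessary. It uses renewal and dynamic programming arguments of a familiar kind, as in \cite{Balaji}, \cite{BM}, \cite{CC}. The main work is the converse. For a star shaped chain the HJB equation reduces to an identity for a series of Poisson kernels, and $\Theta_f$ is governed by the series of their squares. In Section 3 we show how to prescribe both series at once. In Section 4 we construct the chain, attaching a forest to the star in order to prescribe $\Theta_p$. Section 5 treats costs that have a limit at infinity. There a critical value can be recovered, and control makes a difference. Section 6 contains some final remarks.

\section{\textbf{Necessary Conditions}}

In this section we fix a model and derive the restrictions on its four sets. For $\bu\in\mathcal U_s$, $\theta>0$ and $\sigma\in\mathbb R$ put
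\begin{align*}
p_t^{\bu}&=\E_0^{\bu}\Bigl[\exp\Bigl(\theta\int_0^tc_s\,ds\Bigr);\,X_t=0\Bigr],\\
h^{\bu}_{\theta,\sigma}(i)&=\E_i^{\bu}\exp\Bigl(\int_0^{\tau_0}(\theta c_s-\sigma)\,ds\Bigr)\in(0,\infty],\\
\Delta^{\bu}(\theta,\sigma)&=\theta c(0,\bu(0))+\sum_j\lambda_{0j}(\bu(0))\,h^{\bu}_{\theta,\sigma}(j)-\sigma .
\end{align*}
Thus $\Delta^{\bu}$ is the amount by which $h^{\bu}_{\theta,\sigma}$ fails to solve the eigenvalue equation at $0$. It is strictly decreasing in $\sigma$ where it is finite.

Fix $N>M+|\sigma|$, and let $B^{\bu}$ be the nonnegative matrix with entries
$$B^{\bu}(i,j)=\delta_{ij}+N^{-1}\bigl[\lambda_{ij}(\bu(i))+\delta_{ij}(\theta c(i,\bu(i))-\sigma)\bigr].$$
Its $i$th row depends only on $u=\bu(i)$, and we denote this row also by $B^u(i,\cdot)$. The Feynman--Kac semigroup with potential $\theta c-\sigma$ is $\exp(Nt(B^{\bu}-I))$. Expanding the exponential and integrating in $t$, with or without killing at $0$, gives two standard facts.

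First, $h^{\bu}_{\theta,\sigma}$ is the increasing limit of the iteration that starts from $1_{\{0\}}$, keeps the value $1$ at $0$, and applies $B^{\bu}$ at the other states. Hence $B^{\bu}h^{\bu}_{\theta,\sigma}=h^{\bu}_{\theta,\sigma}$ off $0$, and $h^{\bu}_{\theta,\sigma}$ is the smallest $f\ge0$ with $f(0)=1$ and $B^{\bu}f\le f$ off $0$. We call this property \emph{minimality}. It also follows that $h^{\bu}_{\theta,\sigma}(i)$ and $\Delta^{\bu}(\theta,\sigma)$ are jointly lower semicontinuous in $(\bu,\theta,\sigma)$.

Second, splitting paths at their visits to $0$ gives
\begin{equation}\label{renewal}
\int_0^\infty e^{-\sigma t}p^{\bu}_t\,dt=\frac1N\sum_{k\ge0}\Bigl(1+\frac{\Delta^{\bu}(\theta,\sigma)}N\Bigr)^k=
\begin{cases}-1/\Delta^{\bu}(\theta,\sigma)&\text{if }\Delta^{\bu}(\theta,\sigma)<0,\\ \infty&\text{otherwise.}\end{cases}
\end{equation}

\begin{lem}\label{basic}
For $\bu\in\mathcal U_s$ and $t\ge0$,
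\begin{equation}\label{doeblin}
p_t^{\bu}\le\E_0^{\bu}\exp\Bigl(\theta\int_0^tc_s\,ds\Bigr)\le2e^{2M}p^{\bu}_{t+2},\qquad p_t^{\bu}\le e^{t\rho^{\bu}(\theta)} .
\end{equation}
Moreover, $\rho^{\bu}(\theta)\le\sigma$ if and only if $\Delta^{\bu}(\theta,\sigma)\le0$. The infimum in \eqref{rho} is attained.
\end{lem}

\begin{proof}
By \textbf{(A5)}, the event $\tau_0\le2$ has probability at least $1/2$ from every state. By \textbf{(A2)}, the event $X_2=0$ then has probability at least $e^{-2M}/2$. Since $c\ge0$, this gives the first two inequalities. As $p^{\bu}_{t+s}\ge p^{\bu}_tp^{\bu}_s$, we obtain
$$\rho^{\bu}(\theta)=\lim_{t\to\infty}t^{-1}\log p_t^{\bu}=\sup_{t>0}t^{-1}\log p_t^{\bu}.$$

By \eqref{renewal}, $\Delta^{\bu}(\theta,\sigma)<0$ for $\sigma>\rho^{\bu}(\theta)$. Monotone convergence gives $\Delta^{\bu}(\theta,\rho^{\bu}(\theta))\le0$. Conversely, if $\Delta^{\bu}(\theta,\sigma)\le0$, then the integral in \eqref{renewal} is finite at every $\sigma'>\sigma$, so $\rho^{\bu}(\theta)\le\sigma$. The sublevel sets of $\bu\mapsto\rho^{\bu}(\theta)$ are therefore closed, and the infimum over the compact set $\mathcal U_s$ is attained.
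\end{proof}

Define $D(\theta)=\min_{\bu\in\mathcal U_s}\Delta^{\bu}(\theta,\rho(\theta))$. By Lemma \ref{basic}, $D\le0$. Since $\mathcal U_s$ is compact and $\rho$ is continuous, $D$ is lower semicontinuous.

\begin{lem}\label{dp}
The function $h_\theta$ is finite, it is at least $e^{-\theta}$, and it satisfies \eqref{hjb} at every $i\ne0$. A single $\bu\in\mathcal U_s$ attains the infimum in \eqref{hit} for all $i$ and attains the minimum defining $D(\theta)$. We have $\theta\in\Theta_h$ if and only if $D(\theta)=0$. Every positive solution $h$ of \eqref{hjb} with $h(0)=1$ satisfies $h\ge h_\theta$.
\end{lem}

\begin{proof}
Take $\sigma=\rho(\theta)$. Let $f_0=1_{\{0\}}$, $f_{n+1}(0)=1$ and
\begin{equation}\label{vi}
f_{n+1}(i)=\min_{u\in U_i}B^uf_n(i),\qquad i\neq0 .
\end{equation}
The sequence increases to a limit $f$, and $f\le h^{\bu}_{\theta,\sigma}$ for all $\bu$. For an increasing sequence of lower semicontinuous functions on a compact space, the minima converge to the minimum of the limit. Hence $f(i)=\min_uB^uf(i)$ for $i\ne0$. If $\bu$ selects these minimisers, then minimality gives $h^{\bu}_{\theta,\sigma}\le f$. Thus $f=h_\theta=h^{\bu}_{\theta,\sigma}$.

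The action at $0$ does not affect this function, so we may choose it to minimise the bracket in \eqref{hjb} at $0$. With this choice $\Delta^{\bu}(\theta,\sigma)=D(\theta)$, and $D(\theta)$ is the difference of the two sides of \eqref{hjb} at $0$.

If $h_\theta(j)$ were infinite, the infinite value would propagate backwards along a shortest path from $0$ to $j$, which exists by \textbf{(A4)}. This would give $D(\theta)=\infty$, which is false. Jensen's inequality and \textbf{(A5)} give $h_\theta\ge e^{-\theta}$. The last assertion is minimality for a control that selects minimisers in \eqref{hjb}.
\end{proof}

The next lemma shows that boundedness of $h_\theta$ improves itself.

\begin{lem}\label{bounded}
We have $\theta\in\Theta_b$ if and only if $h_\theta$ is bounded. In that case $h^{\bu}_{\theta,\rho(\theta)-\delta}$ is bounded for some $\bu\in\mathcal U_s$ and $\delta>0$.
\end{lem}

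\begin{proof}
If $\theta\in\Theta_b$, then $h_\theta$ is bounded by the last assertion of Lemma \ref{dp}. Conversely, suppose that $h_\theta$ is bounded, and take $\bu$ from that lemma. Put $Z_t=\exp\int_0^t(\theta c_s-\rho(\theta))\,ds$. There is $\eta>0$ such that for all $i$,
$$\E_i^{\bu}[Z_{\tau_0};\tau_0\le2]\ge\tfrac12e^{-2\theta}\ge\eta h_\theta(i).$$
By the Markov property, $\E_i^{\bu}[Z_2h_\theta(X_2);\tau_0>2]\le(1-\eta)h_\theta(i)$. Iterating, we get
$$\E_i^{\bu}[Z_{\tau_0};\tau_0>2n]\le(1-\eta)^nh_\theta(i).$$
Hence $h^{\bu}_{\theta,\rho(\theta)-\delta}(i)=\E_i^{\bu}[Z_{\tau_0}e^{\delta\tau_0}]$ is bounded for small $\delta>0$.

By dominated convergence, $\Delta^{\bu}(\theta,\cdot)$ is continuous at $\rho(\theta)$. If $D(\theta)<0$, Lemma \ref{basic} would give $\rho^{\bu}(\theta)<\rho(\theta)$. So $D(\theta)=0$, and $h_\theta$ is a solution of the required kind.
\end{proof}

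\begin{thm}\label{necessary}
Assume \textbf{(A1)}--\textbf{(A5)}. Then $(0,1]\subset\Theta_b\subset\Theta_f\subset\Theta_h\subset\Theta_p$. The set $\Theta_b$ is open, $\Theta_f$ is $F_\sigma$, $\Theta_h$ is $G_\delta$, and $\Theta_p$ is analytic.
\end{thm}

\begin{proof}
By \textbf{(A5)} and Kac's moment formula, $\E_i^{\bu}\tau_0^n\le n!$. Hence $\E_i^{\bu}e^{a\tau_0}\le(1-a)^{-1}$ for $0\le a<1$. If $\theta\le1$ and $\rho(\theta)>0$, taking $a=\theta-\rho(\theta)$ shows that $h_\theta$ is bounded. If $\rho(\theta)=0$, take an optimal $\bu$. Its chain is irreducible and positive recurrent, and by Jensen's inequality its stationary mean cost is zero. So $c(i,\bu(i))=0$ for all $i$, and $h_\theta\le1$. Lemma \ref{bounded} now gives $(0,1]\subset\Theta_b$.

Let $\theta\in\Theta_b$, and take $\bu$ and $\delta$ from Lemma \ref{bounded}. If $|\theta'-\theta|\le\delta/2$, then $\theta'c-\rho(\theta')\le\theta c-\rho(\theta)+\delta$. So $h_{\theta'}$ is bounded, and $\Theta_b$ is open.

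Applying \eqref{doeblin} to an optimal control shows that $e^{-T\rho(\theta)}V_T(\theta)$ is always bounded above. Therefore
$$\Theta_f=\bigcup_{n\ge1}\bigcap_{T\ge0}\bigl\{\theta:e^{-T\rho(\theta)}V_T(\theta)\ge1/n\bigr\}.$$
This set is $F_\sigma$, because $\rho$ and $V_T$ are continuous in $\theta$.

Let $h$ be a solution that is bounded and bounded away from zero. Dynkin's formula gives $\E_0^{\bu}[Z_Th(X_T)]\ge h(0)$ for every Markov control, with $Z$ as in the previous proof. Hence $\Theta_b\subset\Theta_f$.

If $D(\theta)<0$, then by \eqref{renewal} the function $e^{-t\rho(\theta)}p_t^{\bu}$ is integrable for some $\bu$. Its lower limit is zero, so \eqref{doeblin} gives $\theta\notin\Theta_f$. Thus $\Theta_f\subset\Theta_h$, and $\Theta_h\subset\Theta_p$ is clear. The set $\Theta_h=\bigcap_n\{D>-1/n\}$ is $G_\delta$.

Finally, for each $i$ the left side of \eqref{hjb} is lower semicontinuous in $(\theta,h)\in(0,\infty)\times(0,\infty)^S$. The pairs that solve \eqref{hjb} thus form a Borel set, and $\Theta_p$ is its projection.
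\end{proof}

We shall also need a test for $\Theta_f$. It is the usual test for positive recurrence in the sense of \cite{VJ}.

\begin{lem}\label{positive}
Suppose that there is no control and that $\theta\in\Theta_h$. Then $\theta\in\Theta_f$ if and only if $-\Delta(\theta,\rho(\theta)+\delta)/\delta$ stays bounded as $\delta\downarrow0$.
\end{lem}

\begin{proof}
Take $\sigma=\rho(\theta)$. Since $Bh_\theta=h_\theta$, the matrix $B(i,j)h_\theta(j)/h_\theta(i)$ is stochastic. Its powers have the same diagonal entries as those of $B$. So $e^{-\sigma t}p_t$ is a diagonal transition probability of a Markov chain with bounded rates. It is therefore positive and continuous, and it has a limit as $t\to\infty$ \cite[Section II.10]{Chung}. By \eqref{doeblin}, $\theta\in\Theta_f$ exactly when this limit is positive. By \eqref{renewal}, the limit equals $\lim_{\delta\downarrow0}\delta/(-\Delta(\theta,\sigma+\delta))$.
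\end{proof}

\begin{rem}\upshape
For $\theta\in\Theta_p$, every control $\bu$ that selects minimisers in \eqref{hjb} for a positive solution is optimal. Indeed, minimality gives $\Delta^{\bu}(\theta,\rho(\theta))\le0$, and Lemma \ref{basic} applies. So $\Theta_p$ is the set of parameters at which the HJB equation produces an optimal control.
\end{rem}

\section{\textbf{Sums of Poisson Kernels}}

In this section we prove the analytic result on which the construction rests. Bonsall and Walsh \cite{BW} and Hayman and Lyons \cite{HL} studied the representation of positive functions on the circle as sums of Poisson kernels with positive coefficients. We must also prescribe where the sum of the squared kernels converges, so we give a direct proof.

Let $\mathbb D$ be the open unit disc in $\mathbb R^2$ and $\T$ its boundary. For $z\in\mathbb D$, $\xi\in\T$ and a nonnegative measure $\mu$ on $\mathbb D$ put
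$$k_z(\xi)=\frac1{1-z\cdot\xi},\qquad \sP\mu=\int k_z\,\mu(dz),\qquad \sQ\mu=\int k_z^2\,\mu(dz).$$
We call $\mu$ \emph{discrete} if it is finite and is carried by a countable set. Write $|\mu|$ for its mass. Since $k_z\ge1/2$, we have
\begin{equation}\label{mass}
|\mu|\le4\inf_{\T}\sQ\mu .
\end{equation}
Throughout this section $\|\cdot\|$ is the $C^4$ norm on $\T$, and $I$ is an open arc of $\T$ with $I\neq\T$.

For $0\le t<1$ let $\gamma_t=(1-t^2)/(1+t^2)$, and let $P_t(\phi)=\sum_{n\in\mathbb Z}t^{|n|}e^{in\phi}$ be the Poisson kernel. If $z$ has modulus $2t/(1+t^2)$ and argument $\psi$, then $k_z(e^{i\phi})=\gamma_t^{-1}P_t(\phi-\psi)$. For continuous $g\ge0$ let $\mu_{t,g}$ be the measure $\gamma_tg(\psi)\,d\psi/2\pi$ on the circle of these points $z$. The mean of $P_t^2$ is $\gamma_t^{-1}$, so
\begin{equation}\label{circle}
\sP\mu_{t,g}=P_t*g,\qquad \sQ\mu_{t,g}\le\gamma_t^{-2}\max g,\qquad|\mu_{t,g}|\le\gamma_t\max g .
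\end{equation}
For fixed $t$, Riemann sums approximate $\mu_{t,g}$ by finitely supported measures in such a way that $\sP$ converges in $C^4$ and $\sQ$ converges uniformly. We refer to this step as discretisation.

Our first lemma removes a small smooth error exactly, at the price of a small constant.

\begin{lem}\label{correct}
There is an absolute constant $C_0$ with the following property. If $g\in C^\infty(\T)$ is real and $\delta\ge C_0\|g\|$, then there is a discrete $\mu$ with $\sP\mu=g+\delta$ and $\sQ\mu\le2\delta$ on $\T$.
\end{lem}

\begin{proof}
We may assume $g\neq0$. Write $g=a_0+\sum_{n\ge1}a_n\cos(n\phi-\psi_n)$, with $a_n\ge0$ for $n\ge1$. The series converges in $C^4$, and $|a_0|+\sum n^2a_n$ is at most an absolute constant times $\|g\|$.

Apply \eqref{circle} with $t=e^{-1/n}$ to the function $e\,a_n(1+\cos(n\psi-\psi_n))$. Since $\gamma_t=\tanh(1/n)\ge1/(2n)$, the resulting measure has
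$$\sP=e\,a_n+a_n\cos(n\phi-\psi_n),\qquad\sQ\le8e\,n^2a_n .$$
An atom of mass $a_0+|a_0|$ at the origin has $\sP=\sQ=a_0+|a_0|$. Add this atom to the measures belonging to finitely many $n$, and discretise. We obtain a finitely supported $\mu_1$, a constant $\delta_1\ge0$ and a smooth $g_1$ such that
$$\sP\mu_1=g-g_1+\delta_1,\qquad\|g_1\|\le\tfrac12\|g\|,\qquad\delta_1+\max\sQ\mu_1\le C_1\|g\|,$$
where $C_1$ is an absolute constant.

Repeat the step with $g_1$ in place of $g$, and so on. The sum of the measures obtained has $\sP=g+\delta'$ with $0\le\delta'\le2C_1\|g\|$, and it has $\sQ\le2C_1\|g\|$. Take $C_0=2C_1$, and add an atom of mass $\delta-\delta'$ at the origin.
\end{proof}

\begin{lem}\label{open}
Let $W\subset I$ be open, let $g$ be smooth and strictly positive on $W$, and let $\delta>0$. There is a discrete $\mu$ with $\sP\mu=g1_W+\delta$ on $\T$, such that $\sQ\mu$ is finite everywhere, $\sQ\mu\ge1$ on $W$, and $\sQ\mu\le3\delta$ on $\T\setminus W$.
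\end{lem}

\begin{proof}
Choose a smooth partition of unity $(\chi_l)_{l\ge1}$ on $W$ with compact supports. Choose it together with open sets $N_l$ such that $\operatorname{supp}\chi_l\subset N_l\subset W$ and each point lies in only finitely many $N_l$. The compact sets $H_l=\{\chi_l\ge2^{-l}\}$ cover $W$. Put $g_l=g\chi_l$ and $\delta_l=2^{-l}\delta$.

Fix $l$ and let $t\to1$. Then $\sP\mu_{t,g_l}\to g_l$ in $C^4$, and $|\mu_{t,g_l}|\to0$. The kernels involved are uniformly bounded outside $N_l$, so $\sQ\mu_{t,g_l}\to0$ uniformly there. By the Cauchy--Schwarz inequality,
$$\sQ\mu_{t,g_l}\ge(\sP\mu_{t,g_l})^2/|\mu_{t,g_l}|\longrightarrow\infty\quad\text{uniformly on }H_l.$$
Taking $t$ close to $1$ and discretising, we get a finitely supported $\mu_l'$ with
$$C_0\|g_l-\sP\mu_l'\|\le\delta_l,\qquad\sQ\mu_l'\le\delta_l\ \text{ off }N_l,\qquad\sQ\mu_l'\ge1\ \text{ on }H_l .$$

Lemma \ref{correct} gives a discrete $\mu_l''$ with $\sP\mu_l''=g_l-\sP\mu_l'+\delta_l$ and $\sQ\mu_l''\le2\delta_l$. The measure $\mu=\sum_l(\mu_l'+\mu_l'')$ is finite by \eqref{mass}, and it has all the stated properties.
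\end{proof}

\begin{prop}\label{represent}
Let $F\subset G\subset I$, where $F$ is $F_\sigma$ and $G$ is $G_\delta$. Let $f$ be smooth on $I$ with $\inf_If>0$; it need not be bounded. There is a discrete $\mu$ with $|\mu|\le1/2$, whose atoms are dense in $\mathbb D$, such that
\begin{enumerate}[\rm(i)]
\item $\sP\mu=f$ on $G$, and $\sP\mu<f$ on $I\setminus G$;
\item $\sQ\mu<\infty$ on $F$, and $\sQ\mu=\infty$ on $G\setminus F$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $0<\delta\le1/72$ with $4\delta<\inf f$, and put $\delta_m=2^{-m}\delta$ for $m\ge1$. Write $F=\bigcup_mK_m$ and $I\setminus G=\bigcup_mE_m$ with compact sets, where $K_m$ increases. Then $K_m\cap E_m=\emptyset$. Let $W_m=I\setminus(K_m\cup E_m)$. Choose a smooth $\zeta_m\ge0$ on $\T$ whose zero set is exactly $K_m$, scaled so that $C_0\|\zeta_m\|\le\delta_m$.

Apply Lemma \ref{correct} to $-\zeta_m$, and Lemma \ref{open} to $\zeta_m$ on $W_m$, both with the constant $\delta_m$. The sum $\mu_m$ of the two measures satisfies
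$$\sP\mu_m=2\delta_m-\zeta_m1_{E_m}\quad\text{on }I .$$
Moreover $\sQ\mu_m$ is finite everywhere, at least $1$ on $W_m$, and at most $5\delta_m$ off $W_m$.

Let $\mu_0$ have positive atoms on a countable dense subset of $\mathbb D$. Take these atoms so small that $\sP\mu_0$ is smooth on $\T$ and that $\sP\mu_0,\sQ\mu_0\le\delta$. Let $\mu_*$ be given by Lemma \ref{open} for $W=I$, the function $f-3\delta-\sP\mu_0$ and the constant $\delta$. Then $\mu=\mu_*+\sum_{m\ge0}\mu_m$ satisfies
$$\sP\mu=f-\sum_{m\ge1}\zeta_m1_{E_m}\quad\text{on }I.$$
Since $\zeta_m>0$ on $E_m$, this proves (i).

A point of $F$ lies outside $W_m$ for all large $m$, and a point of $G\setminus F$ lies in every $W_m$. This proves (ii). Outside $I$ we have $\sQ\mu\le9\delta$, so $|\mu|\le36\delta\le1/2$ by \eqref{mass}.
\end{proof}

\section{\textbf{Construction of the Chain}}

In this section we prove the converse of Theorem \ref{necessary}. Fix sets
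\begin{equation}\label{nested}
(0,1]\subset O\subset F\subset G\subset A\subset(0,\infty),
\end{equation}
which are respectively open, $F_\sigma$, $G_\delta$ and analytic. We build a chain without control. Its states are $0$, which has cost zero, a family of leaves, and the vertices of a forest.

\medskip
\noindent\textbf{Step 1: Rates and costs indexed by the disc.} Choose $0<\varepsilon<1/2$ with $(0,1+3\varepsilon)\subset O$. Define
$$s(\theta)=\varepsilon\sqrt{1+\theta^2},\qquad L(\theta)=(1-\varepsilon)\theta-1-\varepsilon+s(\theta),\qquad\xi(\theta)=\frac{(1,\theta)}{\sqrt{1+\theta^2}} .$$
The map $\xi$ identifies $(0,\infty)$ with an open arc $I$ of $\T$, and we use this identification freely. Note that $s\ge\varepsilon$ and $L(\theta)\ge\theta-1-\varepsilon$.

To a point $z=(x,y)\in\mathbb D$ we attach an exit rate and a cost,
$$b_z=1+\varepsilon(1-x)\in(1,2),\qquad c_z=1-\varepsilon(1-y)\in(0,1).$$
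A direct calculation gives the identity that links the chain to Section 3:
\begin{equation}\label{gap}
d_z(\theta):=b_z+L(\theta)-\theta c_z=s(\theta)\bigl(1-z\cdot\xi(\theta)\bigr)=\frac{s(\theta)}{k_z(\xi(\theta))}.
\end{equation}
Paths that stay in a state with these data contribute the growth rate $\theta c_z-b_z$. By \eqref{gap} this rate lies below $L(\theta)$, and it approaches $L(\theta)$ as $z\to\xi(\theta)$.

\medskip
\noindent\textbf{Step 2: The forest.} We use the usual representation of an analytic set by the branches of a tree. Let $\pi:\mathbb N^{\mathbb N}\to A$ be continuous and onto, and give $\mathbb N^{\mathbb N}$ a complete metric. Choose successively finer countable partitions $\mathcal T_1,\mathcal T_2,\dots$ of $\mathbb N^{\mathbb N}$ into nonempty clopen sets, such that $\nu$ and $\pi(\nu)$ have diameter at most $2^{-n}$ for $\nu\in\mathcal T_n$.

The forest $\mathcal T$ is the disjoint union of the $\mathcal T_n$. The children of $\nu\in\mathcal T_n$ are the members of $\mathcal T_{n+1}$ contained in $\nu$. We write $\nu_1,\dots,\nu_n=\nu$ for the path from a root to $\nu$. By completeness, the infinite branches correspond to the points $\omega\in\mathbb N^{\mathbb N}$. We write $\omega_l$ for the member of $\mathcal T_l$ containing $\omega$.

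For $\nu\in\mathcal T_n$ pick $\theta_\nu\in\pi(\nu)$ and put $z_\nu=(1-2^{-n})\xi(\theta_\nu)$. Let $b_\nu,c_\nu,d_\nu$ be the quantities attached to $z_\nu$. Both $d_\nu$ and $b_\nu-1$ are at least $\varepsilon2^{-n}$.

If $\theta=\pi(\omega)$, then $d_{\omega_l}(\theta)\le2^{1-l}s(\theta)$, because $\xi$ is $1$-Lipschitz. If $\theta\ne\pi(\omega)$, then $d_{\omega_l}(\theta)$ has a positive limit. By the ratio test,
\begin{equation}\label{branch}
R(\omega,\theta):=\sum_{n\ge1}(n-1)!\prod_{l<n}d_{\omega_l}(\theta)<\infty\quad\Longleftrightarrow\quad\pi(\omega)=\theta .
\end{equation}

Let $a_\nu\in(0,1)$ be numbers to be chosen shortly, and put $a(\nu)=a_{\nu_1}\cdots a_{\nu_n}$. The state $\nu\in\mathcal T_n$ has cost $c_\nu$. It jumps to each child $\nu'$ at rate $a_{\nu'}$, and to $0$ at rate $\beta_\nu=b_\nu-\sum_{\nu'}a_{\nu'}$. The state $0$ jumps to $\nu$ at rate
$$r_\nu=(n-1)!\,a(\nu).$$
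An excursion into the forest enters at some $\nu_j$, descends to some $\nu=\nu_n$, and returns to $0$. Summing over these routes gives, for $\delta\ge0$,
\begin{equation}\label{forest}
w(\theta,\delta):=s(\theta)\sum_{\nu\in\mathcal T}r_\nu h_{\theta,L(\theta)+\delta}(\nu)=\sum_{\nu\in\mathcal T}\beta_\nu\,a(\nu)\,w_\nu(\theta,\delta),
\end{equation}
where
$$w_\nu(\theta,\delta)=s(\theta)\sum_{j=1}^n(j-1)!\prod_{l=j}^n\frac1{d_{\nu_l}(\theta)+\delta}.$$

The function $w_\nu$ does not depend on the numbers $a_\nu$. By \eqref{gap}, $w_\nu(\cdot,0)$ and each of its derivatives are bounded on $(0,\infty)$. Also $\partial w_\nu/\partial\delta$ is bounded on $(0,\infty)\times[0,\infty)$. Since $a(\nu)\le a_\nu$ and $\beta_\nu\le2$, we can enumerate $\mathcal T$ and take the $a_\nu$ so small that the following hold.
\begin{enumerate}[(a)]
\item The rates from $\nu\in\mathcal T_n$ to its children sum to at most $\varepsilon2^{-n-1}$. In particular this sum is at most $d_\nu/2$, and $\beta_\nu\ge1$.
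\item $\sum_\nu r_\nu\le1/2$.
\item $w(\cdot,0)$ is smooth and at most $\varepsilon^2/2$, and $w$ is Lipschitz in $\delta$.
\end{enumerate}

\medskip
\noindent\textbf{Step 3: The leaves.} Choose a smooth $\zeta\ge0$ on $(0,\infty)$ with $\{\zeta>0\}=O$, and put
$$f=sL-w(\cdot,0)+\zeta .$$
For $\theta\ge1+2\varepsilon$ we have $sL\ge\varepsilon^2$. Since $(0,1+3\varepsilon)\subset O$, we can take $\zeta$ so large on $(0,1+2\varepsilon]$ that $f\ge\varepsilon^2/2$ everywhere.

Let $\mu^{(1)}$ be given by Proposition \ref{represent} for $f$, $F$ and $G$. Let $\mu^{(2)}$ be given by the same proposition for the function $s$, with both sets equal to $I$. Thus $\sP\mu^{(2)}=s$ and $\sQ\mu^{(2)}<\infty$ on $I$. Both measures have mass at most $1/2$, and $b_z>1$. Hence the equation
$$q=\sum_\nu r_\nu+\int b_z^{-1}\,\mu^{(1)}(dz)+q\int b_z^{-1}\,\mu^{(2)}(dz)$$
has a solution $q\in(0,2]$. Put $\mu=\mu^{(1)}+q\mu^{(2)}$.

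Each atom $z$ of $\mu$ is a state, called a leaf, with cost $c_z$. It is entered from $0$ at rate $\mu(\{z\})/b_z$, and it returns to $0$ at rate $b_z$. It has no other transitions.

This completes the chain. By the choice of $q$, the total rate out of $0$ is $q$. All exit rates are at most $2$, and every nonzero state jumps to $0$ at rate at least $1$. So \textbf{(A1)}--\textbf{(A5)} hold.

For a leaf and $\delta\ge0$ we have $h_{\theta,L(\theta)+\delta}(z)=b_z/(d_z(\theta)+\delta)$. Therefore
\begin{equation}\label{defect}
\Delta(\theta,L(\theta)+\delta)=\int\frac{\mu(dz)}{d_z(\theta)+\delta}+\frac{w(\theta,\delta)}{s(\theta)}-q-L(\theta)-\delta .
\end{equation}
At $\delta=0$, by \eqref{gap} and the definition of $f$, this reads
$$s\,\Delta(\cdot,L)=\sP\mu^{(1)}-f+\zeta.$$
Proposition \ref{represent}(i) now shows that
\begin{equation}\label{sign}
\Delta(\theta,L(\theta))\ \begin{cases}>0&\text{for }\theta\in O,\\=0&\text{for }\theta\in G\setminus O,\\<0&\text{for }\theta\notin G.\end{cases}
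\end{equation}

\begin{prop}\label{three}
For this chain $\Theta_b=O$, $\Theta_f=F$ and $\Theta_h=G$. Moreover $\rho=L$ outside $O$.
\end{prop}

\begin{proof}
Let $\theta\in O$. By \eqref{sign} and Lemma \ref{basic}, $\delta:=\rho(\theta)-L(\theta)>0$. On the leaves $h_\theta\le2/\delta$. On the forest, (a) gives
$$(d_\nu+\delta)\frac4\delta\ge\beta_\nu+\frac4\delta\sum_{\nu'}a_{\nu'} ,$$
so $h_\theta\le4/\delta$ by minimality. By Lemma \ref{bounded}, $\theta\in\Theta_b$. Hence $\theta$ lies in all four sets.

Let $\theta\notin O$. Then $\rho(\theta)\le L(\theta)$, by \eqref{sign} and Lemma \ref{basic}. Paths that reach a leaf $z$ and stay there show that $\rho(\theta)\ge\theta c_z-b_z=L(\theta)-d_z(\theta)$. The leaves are dense in $\mathbb D$, so $\inf_zd_z(\theta)=0$. Hence $\rho(\theta)=L(\theta)$, and $h_\theta(z)=b_z/d_z(\theta)$ is unbounded. Thus $\theta\notin\Theta_b$. By \eqref{sign} and Lemma \ref{dp}, $\theta\in\Theta_h$ if and only if $\theta\in G$.

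Since $\Theta_f\subset\Theta_h$, it remains to decide which points of $G\setminus O$ lie in $\Theta_f$. For such $\theta$, \eqref{defect} and \eqref{sign} give
$$-\frac{\Delta(\theta,L(\theta)+\delta)}\delta=1+\int\frac{\mu(dz)}{d_z(\theta)(d_z(\theta)+\delta)}+\frac{w(\theta,0)-w(\theta,\delta)}{\delta\,s(\theta)} .$$
The last term is bounded by (c). As $\delta\downarrow0$, the integral increases to $s(\theta)^{-2}\sQ\mu(\xi(\theta))$. By Proposition \ref{represent}(ii), this limit is finite if and only if $\theta\in F$. Lemma \ref{positive} completes the proof.
\end{proof}

\begin{prop}\label{fourth}
For this chain $\Theta_p=A$.
\end{prop}

\begin{proof}
We know that $G\subset\Theta_p$, so let $\theta\notin G$. Then $\rho(\theta)=L(\theta)$ and $D(\theta)<0$.

By Lemma \ref{dp}, a positive solution with $h(0)=1$ has the form $h=h_\theta+g$ with $g\ge0$. The equations at the leaves force $g=0$ there. The remaining equations are
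\begin{equation}\label{hom}
d_\nu g(\nu)=\sum_{\nu'\text{ child of }\nu}a_{\nu'}g(\nu')\quad(\nu\in\mathcal T),\qquad\quad\sum_{\nu\in\mathcal T}r_\nu g(\nu)=-D(\theta).
\end{equation}
Conversely, any finite $g\ge0$ satisfying \eqref{hom} gives a positive solution.

For $\nu\in\mathcal T_n$ put
$$m(\nu)=g(\nu)\,a(\nu)\Big/\prod_{l<n}d_{\nu_l}.$$
The first part of \eqref{hom} says that $m(\nu)$ is the sum of $m$ over the children of $\nu$. On the roots $m(\nu)=r_\nu g(\nu)$, which is summable by the second part. By Kolmogorov's extension theorem, $m$ is then a finite measure on the set of branches. In terms of this measure, the second part of \eqref{hom} becomes
$$\int R(\omega,\theta)\,m(d\omega)=-D(\theta)\in(0,\infty).$$
If such a measure exists, then $R(\omega,\theta)$ is finite for some $\omega$, and $\theta\in A$ by \eqref{branch}.

If $\theta\in A$, choose $\omega$ with $\pi(\omega)=\theta$, and let $m$ be the point mass at $\omega$ of size $-D(\theta)/R(\omega,\theta)$. The corresponding $g$ satisfies \eqref{hom}.
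\end{proof}

If $A=G$ we may omit the forest and take $w=0$. Every solution is then a multiple of $h_\theta$, so $\Theta_p=G$. Together with Theorem \ref{necessary}, the last two propositions give our main result.

\begin{thm}\label{main}
Let $O,F,G,A$ be subsets of $(0,\infty)$. There is a model satisfying \textbf{(A1)}--\textbf{(A5)} with
$$\Theta_b=O,\qquad\Theta_f=F,\qquad\Theta_h=G,\qquad\Theta_p=A$$
if and only if \eqref{nested} holds, $O$ is open, $F$ is $F_\sigma$, $G$ is $G_\delta$ and $A$ is analytic.

The model can be chosen without control, with all exit rates at most $2$, and with a jump to $0$ at rate at least $1$ from every other state. If $A=G$, it can be chosen so that every jump starts or ends at $0$, and the chain is then reversible.
\end{thm}

\begin{cor}
Each of the following occurs in some model without control.
\begin{enumerate}[\rm(i)]
\item Equation \eqref{hjb} has a bounded positive solution for $\theta\notin E$ and no positive solution for $\theta\in E$. Here $E$ is any prescribed closed subset of $\mathbb R$ contained in $(1,\infty)$, for instance a single point or a Cantor set.
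\item For $\theta\ge2$, there is a positive solution if and only if $\theta$ is irrational.
\item For $\theta\ge2$, there is a positive solution if and only if $\theta$ is rational.
\item The set $\Theta_p$ is not Borel.
\end{enumerate}
On the other hand, in every model, if $\Theta_f$ is dense in an interval, then $\Theta_h$ is residual in that interval.
\end{cor}

\begin{proof}
For (i), take all four sets equal to $(0,\infty)\setminus E$. In the other cases take $O=F=(0,2)$. For (ii), let $G=A$ be the union of $O$ and the positive irrationals. For (iii) and (iv), take $G=O$, and let $A$ be the union of $O$ with the rationals in $[2,\infty)$, or with a non-Borel analytic subset of $[2,\infty)$. The last assertion holds because a dense $G_\delta$ set is residual.
\end{proof}

\begin{rem}\upshape
By (iv), no condition that defines a Borel set of parameters can be necessary and sufficient for the existence of a positive solution. Note also that in our examples $\rho$ coincides outside $O$ with the real analytic function $L$, which does not depend on $F$, $G$ or $A$. So the values of the optimal cost there give no sign of where solvability is lost.
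\end{rem}

\begin{rem}\upshape
The Lyapunov condition in \cite{GS} is
$$e^{-V(i)}\sum_j\lambda_{ij}(u)e^{V(j)}\le-\delta W(i)+b1_{\{0\}}(i),$$
with $W\ge1$ unbounded. Under \textbf{(A2)} the left side is at least $-M$, so $W$ cannot be unbounded. This is why we have not assumed the condition. Our examples satisfy it with $W\equiv1$ for every $\delta<1$: take $V(0)=0$, and take $V$ equal to a large constant elsewhere.
\end{rem}

\section{\textbf{Costs with a Limit at Infinity}}

In the examples of Section 4 the cost lies in $(1-2\varepsilon,1)$ at every nonzero state, and $\varepsilon$ can be as small as we like. In this section we show that the picture changes when the cost actually converges. We assume the following.

\noindent\textbf{(A6)} There is a constant $c_\infty$ such that $\max_{u\in U_i}|c(i,u)-c_\infty|\to0$ as $i\to\infty$.

Let $\kappa$ be the supremum of those $a\ge0$ for which $\sup_i\E_i^{\bu}e^{a\tau_C}<\infty$ for some finite set $C\ni0$ and some $\bu\in\mathcal U_s$. It depends neither on $\theta$ nor on the cost, and $1\le\kappa\le M$.

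\begin{thm}\label{limit}
Under \textbf{(A1)}--\textbf{(A6)},
$$\Theta_b=\{\theta>0:\rho(\theta)>\theta c_\infty-\kappa\}.$$
If $c_\infty=1$, then $\Theta_b=(0,\theta_c)$ for some $\theta_c\in(1,\infty]$. If there is no control, then for any value of $c_\infty$ the set $(0,\infty)\setminus\Theta_b$ is a closed interval, possibly empty or unbounded.
\end{thm}

\begin{proof}
Let $\theta\in\Theta_b$, and take the bounded function $g=h^{\bu}_{\theta,\rho(\theta)-\delta}$ from Lemma \ref{bounded}. Choose a finite set $C\ni0$ outside which $\theta c\ge\theta c_\infty-\delta/2$. By the strong Markov property,
$$g(i)\ge\bigl(\min_Cg\bigr)\,\E_i^{\bu}\exp\bigl((\theta c_\infty-\rho(\theta)+\delta/2)\tau_C\bigr).$$
Hence $\kappa\ge\theta c_\infty-\rho(\theta)+\delta/2$.

Conversely, suppose that $\kappa>\theta c_\infty-\rho(\theta)$. Choose $a>\theta c_\infty-\rho(\theta)$, together with $C$ and $\bu$, as in the definition of $\kappa$. After enlarging $C$ we have $\theta c-\rho(\theta)\le a$ outside $C$. Therefore
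$$g(i)=\E_i^{\bu}\Bigl[\exp\Bigl(\int_0^{\tau_C}(\theta c_s-\rho(\theta))\,ds\Bigr)h_\theta(X_{\tau_C})\Bigr]$$
is bounded. It equals $h_\theta$ on $C$, and it satisfies $B^{\bu}g=g$ off $C$ with $\sigma=\rho(\theta)$. By induction, the iterates \eqref{vi} satisfy $f_n\le g$. So $h_\theta\le g$, and $\theta\in\Theta_b$ by Lemma \ref{bounded}.

The function $\theta-\rho(\theta)$ is continuous and nondecreasing, which gives the assertion for $c_\infty=1$. Without control $\rho$ is convex, by H\"older's inequality, and this gives the last assertion.
\end{proof}

The case $c_\infty=1$ is of the near-monotone type considered in \cite{Balaji}, \cite{BM}. The last assertion of the theorem fails as soon as a single state is controlled.

\begin{thm}
For every closed set $E\subset[6,\infty)$ there is a model satisfying \textbf{(A1)}--\textbf{(A6)}, controlled only at the state $0$, with $\Theta_b=(0,\infty)\setminus E$.
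\end{thm}

\begin{proof}
Let $U_0=E\cup\{\infty\}$, a compact subset of $[6,\infty]$. The state $1$ has cost $0$ and jumps to $0$ at rate $1$. Each state $j\ge2$ has cost $1/2$, jumps to $0$ at rate $1+1/j$, and is entered from $0$ at rate $2^{1-j}/j$. For $u\in U_0$ put
$$\lambda_{01}(u)=r(u)=\frac{2u}{u-4},\qquad c(0,u)=\frac12+\frac{2r(u)}{u^2}\le\frac56,$$
with the limiting values at $u=\infty$. There are no other transitions. Then \textbf{(A1)}--\textbf{(A6)} hold, with $c_\infty=1/2$ and $\kappa=1$.

For $\sigma=\theta/2-1$ we have $h^{\bu}_{\theta,\sigma}(1)=2/\theta$ and $h^{\bu}_{\theta,\sigma}(j)=j+1$ for $j\ge2$. Write $u=\bu(0)$ and use $r(u)-2=4r(u)/u$. This gives
$$\Delta^{\bu}(\theta,\theta/2-1)=\frac{2r(u)\theta}{u^2}+\frac{2r(u)}\theta-r(u)+2=\frac{2r(u)}\theta\Bigl(1-\frac\theta u\Bigr)^2 .$$
By Lemma \ref{basic}, $\rho(\theta)\le\theta/2-1$ if and only if this expression vanishes for some $u\in U_0$, that is, if and only if $\theta\in E$. Now apply Theorem \ref{limit}.
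\end{proof}

\section{\textbf{Conclusion}}

For irreducible models with bounded rates, bounded cost and uniformly bounded mean hitting times, we have found all the ways in which the solvability of the average cost HJB equation can depend on a positive risk parameter. The bounded solution sought in \cite{GS} exists whenever $\theta\|c\|\sup_{i,\bu}\E_i^{\bu}\tau_0\le1$. Beyond this range, openness is the only restriction on the set where it exists, and the three weaker properties are equally free within their own classes of sets. A critical value for bounded solutions reappears when the cost tends to its upper bound at infinity.

Our examples have infinitely many transitions out of the state $0$. We have not determined which quadruples occur when the jumps are of bounded size, and we have not considered unbounded rates or costs.

\end{document}
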